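# The shape of the remainder in Cramér large deviations for martingales

Claude

*Autonomous unpublished manuscript*

**Abstract.** For normalized i.i.d. sums with an exponential moment, the logarithm of the ratio of the tail to the normal tail, divided by $x^3/\sqrt n$, tends to a constant when $n^{1/6}\ll x\ll n^{1/2}$. We ask what replaces this constant for martingales that satisfy the conditional Cramér condition and have quadratic characteristic $1+o(x/\sqrt n)$. It becomes a function varying on the scale $x^{3/2}n^{-1/4}$. Given a bound on the conditional third moments, we find all limits of this function and their exact modulus of continuity. It follows that the classical formula expressing the tail through the Chernoff bound can fail at every such level. If the conditional third moments are, in modulus, at most $\kappa/\sqrt n$ times the conditional variances, the worst loss is the factor $\exp\{-(\frac{2\kappa}{3e}+o(1))x^3/\sqrt n\}$.

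## 1. Introduction

Let $\eta_1,\dots,\eta_n$ be i.i.d. variables with mean $0$, variance $1$ and $\mathbb E e^{c_0|\eta_1|}<\infty$ for some $c_0>0$. Put $X_n=(\eta_1+\dots+\eta_n)/\sqrt n$, and let $\Phi$ be the standard normal distribution function. Consider levels $x=x_n$ such that
$$x/n^{1/6}\to\infty,\qquad x/\sqrt n\to0. \tag{1}$$
At these levels, the theorem of Cramér [2] gives
$$\log\frac{\mathbb P(X_n>x)}{1-\Phi(x)}=\big(\mathbb E\eta_1^3+o(1)\big)\frac{x^3}{6\sqrt n}. \tag{2}$$
With the whole Cramér series summed, it reads
$$\mathbb P(X_n>x)=\frac{1+o(1)}{x\sqrt{2\pi}}\ \inf_{\lambda\ge0}\mathbb E e^{\lambda(X_n-x)}. \tag{3}$$
See Petrov [10], and Fan, Grama and Liu [4] for summands with different laws.

Now let $(\xi_i,\mathcal F_i)_{i=1,\dots,n}$ be martingale differences, which may depend on $n$, with $\mathcal F_0$ trivial. Write
$$X_k=\sum_{i\le k}\xi_i,\qquad \sigma_i^2=\mathbb E(\xi_i^2|\mathcal F_{i-1}),\qquad \mu_i=\mathbb E(\xi_i^3|\mathcal F_{i-1}),\qquad \langle X\rangle_k=\sum_{i\le k}\sigma_i^2 .$$
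For bounded differences with $\langle X\rangle_n$ close to $1$, Račkauskas [11] showed that the tail is asymptotically normal when $x=o(n^{1/6})$. Grama and Haeusler [9] estimated the left side of (2) for $x=o(n^{1/4})$. Fan, Grama and Liu [5] reached $x=o(\sqrt n)$ under the conditional Bernstein condition
$$|\mathbb E(\xi_i^k|\mathcal F_{i-1})|\le\tfrac12k!\,(C/\sqrt n)^{k-2}\sigma_i^2,\qquad k\ge2, \tag{4}$$
and considered the weaker conditional Cramér condition in [6]. Later, Fan and Shao [7] relaxed the assumption on $\langle X\rangle_n$, and Fang, Koike and Su [8] treated vector martingales. Su and Sun [12] found the exact order of the absolute error under several exponential moment conditions.

In the range (1), the best of these results bound the left side of (2) by $O(x^3/\sqrt n)$. Thus $\mathbb E\eta_1^3$ is replaced by an unspecified bounded coefficient, written $\theta$ in [6] up to a constant factor. This note asks *which functions of the level this coefficient can be*. To our knowledge the question has not been considered, and neither has the validity of (3) for martingales in the range (1). We answer both to within factors $\exp\{o(x^3/\sqrt n)\}$, on windows of width of order $x^{3/2}n^{-1/4}$. The answer also separates the condition of [6] from (4). The boundary cases $x\asymp n^{1/6}$ and $x\asymp\sqrt n$ are not treated.

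We use the conjugate measure of [9]. In our examples the skewness of a step depends on the past trajectory, a device that goes back to Bolthausen [1] and also appears in [12].

Below, $c$ denotes positive constants that may depend on fixed parameters but not on $n$. All terms $o(\cdot)$ and $O(\cdot)$ have deterministic bounds.

## 2. Main results

Fix levels satisfying (1), and set
$$a=\frac{x^3}{6\sqrt n},\qquad x_y=x+y\sqrt a,\qquad \theta_n(y)=\frac1a\log\frac{\mathbb P(X_n>x_y)}{1-\Phi(x_y)},\quad y\in\mathbb R .$$
Note that $a\to\infty$ and $\sqrt a=o(x)$. In the i.i.d. case, $\theta_n$ tends to the constant $\mathbb E\eta_1^3$.

Let $q:(0,1]\to(0,\infty)$ be continuous and nonincreasing, with $s^2q(s)$ nondecreasing and
$$q(s)\le\kappa+b\log(1/s)\quad\text{for some }\kappa>0,\ b\ge0 .$$
Put $q(s)=q(1)$ for $s>1$, and $H(s)=\int_0^sq(r)\,dr$. We use the following almost sure conditions, in which $c_0,c_1>0$ and $q$ do not depend on $n$.

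**(A1)** $\mathbb E(\exp\{c_0\sqrt n|\xi_i|\}\,|\,\mathcal F_{i-1})\le c_1$ for $1\le i\le n$.

**(A2)** $|\langle X\rangle_n-1|\le\delta_n^2$, where $\delta_n^2=o(x/\sqrt n)$.

**(A3)** $\sqrt n\,\big|\sum_{i>k}\mu_i\big|\le H(\langle X\rangle_n-\langle X\rangle_k)$ for $0\le k<n$.

The first two are the conditions of [6], and any $\delta_n=O(n^{-1/6})$ is allowed. The third serves to fix constants: we shall see that (A1) implies (A3) for some $q(s)=\kappa+b\log(1/s)$. If $|\mu_i|\le\kappa\sigma_i^2/\sqrt n$ for all $i$, one can take $q\equiv\kappa$. In particular, (4) implies (A1), and (A3) with $q\equiv3C$.

Let $\mathcal P_q$ be the set of functions $\theta:\mathbb R\to[-H(1),H(1)]$ with the following property. For each $y$ there is $\alpha\in L^2(0,1)$ such that
$$\theta(y)+\tfrac12\|\alpha\|_2^2\le H(1) \tag{5}$$
and, for all $h\in\mathbb R$ and $0<s\le1$,
$$\theta(y)+\tfrac12\|\alpha\|_2^2\le\theta(y+h)+2H(s)+\frac12\int_s^1\Big(\alpha(r)-\frac hr\Big)^2dr. \tag{6}$$

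**Theorem 2.1.** *Let the levels satisfy (1).*

*(i) Under (A1)–(A3), every subsequence of $(\theta_n)$ has a further subsequence converging locally uniformly to an element of $\mathcal P_q$.*

*(ii) Conversely, let $\theta\in\mathcal P_q$, and let $c_0>0$ satisfy $c_0b<1$. There are martingales satisfying (A1)–(A3), with $\delta_n=0$ and $c_1$ depending only on $c_0,\kappa,b$, such that $\theta_n\to\theta$ locally uniformly. If $b=0$, they can be chosen with $\sigma_i^2=1/n$ and $|\xi_i|\le(\kappa+1)/\sqrt n$.*

For instance, if $q\equiv\kappa$, every $\sqrt\kappa$-Lipschitz function with values in $[-\kappa,\kappa]$ is a limit. Indeed, one can take $\alpha=0$, since $2\kappa s+\frac12h^2(1/s-1)\ge\min\{\sqrt\kappa|h|,2\kappa\}$. So bounded differences with constant conditional variances can give $\theta_n(y)\to\sin y$.

The next theorem says exactly how fast a limit can vary. Put
$$\omega(h)=2H(1)-\frac12\int_0^1\Big(2\sqrt{q(r)}-\frac{|h|}r\Big)_+^2dr .$$

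**Theorem 2.2.** *Every $\theta\in\mathcal P_q$ satisfies $|\theta(y+h)-\theta(y)|\le\omega(h)$ for all $y,h$. The function $\theta^*=\omega-H(1)$ belongs to $\mathcal P_q$, and gives equality at $y=0$ for all $h$.*

For $q\equiv\kappa$, integration gives
$$\omega(h)=\frac{h^2}2+2\sqrt\kappa\,|h|\log\frac{2\sqrt\kappa}{|h|}\quad\text{if }|h|\le2\sqrt\kappa,\qquad \omega(h)=2\kappa\quad\text{otherwise}. \tag{7}$$
Hence under Bernstein's condition the modulus is $O(|h|\log(1/|h|))$ as $h\to0$. Under Cramér's condition it can be of larger order.

**Corollary 2.3.** *Assume only (1), (A1) and (A2). Then every subsequence of $(\theta_n)$ has a locally uniformly convergent subsequence, and every limit $\theta$ satisfies*
$$\limsup_{h\to0}\ \sup_y\frac{|\theta(y+h)-\theta(y)|}{|h|\log^{3/2}(1/|h|)}\le\frac4{3\sqrt{c_0}} .$$
*No smaller constant is valid for all $c_1$.*

We now return to (3). Define $\Delta_n$ by
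$$\mathbb P(X_n>x)=\frac{e^{-a\Delta_n}}{x\sqrt{2\pi}}\ \inf_{\lambda\ge0}\mathbb Ee^{\lambda(X_n-x)} .$$

**Theorem 2.4.** *Under (1) and (A1)–(A3),*
$$0\le\liminf_n\Delta_n\le\limsup_n\Delta_n\le\max_h\big(\omega(h)-h^2/2\big).$$
*For the martingales that Theorem 2.1(ii) associates with $\theta^*$, the sequence $\Delta_n$ converges to this maximum. In particular, when $q\equiv\kappa$,*
$$\mathbb P(X_n>x)\ge\frac1{x\sqrt{2\pi}}\exp\Big\{-\Big(\frac{2\kappa}{3e}+o(1)\Big)\frac{x^3}{\sqrt n}\Big\}\inf_{\lambda\ge0}\mathbb Ee^{\lambda(X_n-x)},$$
*with equality for some martingales with $\sigma_i^2=1/n$ and $|\xi_i|\le(\kappa+1)/\sqrt n$.*

Thus (3) has no extension to these martingales along any sequence of levels satisfying (1), although it uses the exact Laplace transform of $X_n$.

## 3. Proofs

For $|\lambda|\le c_0\sqrt n/2$, let $\psi_i(\lambda)=\log\mathbb E(e^{\lambda\xi_i}|\mathcal F_{i-1})$. The conjugate measure, with expectation $\mathbb E_\lambda$, is
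$$d\mathbb P_\lambda=\exp\Big\{\lambda X_n-\sum_{i\le n}\psi_i(\lambda)\Big\}\,d\mathbb P .$$
For fixed $t\in[0,1)$ and large $n$, let $\tau(t)=\min\{k:\langle X\rangle_k\ge t\}$, and let $\tau(1)=n$. Set
$$\mathcal G_t=\mathcal F_{\tau(t)},\qquad Z_t=\frac{X_{\tau(t)}-tx}{\sqrt a},\qquad \Gamma_t=\sqrt n\sum_{i\le\tau(t)}\mu_i,\qquad \Psi_{t,t'}=\sum_{\tau(t)<i\le\tau(t')}\psi_i .$$
Conditions (1) and (A1)–(A3) are in force in Lemmas 3.1–3.4. Since $\sigma_i^2\le c/n$, they give
$$\langle X\rangle_{\tau(t)}=t+o(x/\sqrt n),\qquad |\Gamma_1-\Gamma_t|\le H(1-t)+o(1). \tag{8}$$
Conditioning on $\mathcal G_t$ refers to regular conditional distributions, of the $\xi_i$ together with their conditional laws, given a past outside a null set. The parameter $\lambda$ may therefore depend on that past.

**Lemma 3.1.** *We have $\Psi_{0,1}(x)=x^2/2+a\Gamma_1+o(a)$. For fixed $t<t'$ and $K$, uniformly in $\lambda=x+v\sqrt a$ with $|v|\le K$,*
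$$\Psi'_{t,t'}(\lambda)=\lambda(t'-t)+\frac{3a}x\big(\Gamma_{t'}-\Gamma_t+o(1)\big),\qquad \Psi''_{t,t'}(\lambda)=t'-t+O(a/x^2). \tag{9}$$
*Given $\mathcal G_t$, the density of $\mathbb P_\lambda$ with respect to $\mathbb P_x$ on $\mathcal G_{t'}$ is*
$$\exp\big\{a\big[v(Z_{t'}-Z_t)-(t'-t)v^2/2+o(1)\big]\big\}. \tag{10}$$

*Proof.* Jensen's inequality gives $\psi_i\ge0$, so
$$\mathbb E_\lambda\big(e^{c_0\sqrt n|\xi_i|/2}\,\big|\,\mathcal F_{i-1}\big)\le c_1. \tag{11}$$
The derivatives of $\psi_i$ are conditional cumulants under $\mathbb P_\lambda$. Hence $|\psi_i^{(k)}|\le cn^{-k/2}$ for $1\le k\le4$. Taylor's formula gives, for $\lambda\ge0$,
$$\psi_i(\lambda)=\frac{\lambda^2\sigma_i^2}2+\frac{\lambda^3\mu_i}6+O\Big(\frac{\lambda^4}{n^2}\Big),\qquad \psi_i'(\lambda)=\lambda\sigma_i^2+\frac{\lambda^2\mu_i}2+O\Big(\frac{\lambda^3}{n^2}\Big),$$
and $\psi_i''(\lambda)=\sigma_i^2+O(\lambda n^{-3/2})$. Summing and using (8), we get the first claim and (9).

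The density equals $\exp\{(\lambda-x)(X_{\tau(t')}-X_{\tau(t)})-\Psi_{t,t'}(\lambda)+\Psi_{t,t'}(x)\}$. Integrating the first part of (9) from $x$ to $\lambda$ yields (10), because $a^{3/2}/x=o(a)$. ∎

**Lemma 3.2.** *Fix $0\le t_0<\dots<t_m\le1$. Along any sequence of pasts with $Z_{t_0}\to z_0$, the law of $(Z_{t_1},\dots,Z_{t_m})$ under $\mathbb P_x(\cdot|\mathcal G_{t_0})$ satisfies the large deviation principle with speed $a$ and rate function*
$$\sum_{j=1}^m\frac{(z_j-z_{j-1})^2}{2(t_j-t_{j-1})}.$$

*Proof.* The density (10) has conditional mean $1$. Successive conditioning therefore gives, for all real $v_1,\dots,v_m$,
$$\frac1a\log\mathbb E_x\Big(\exp\Big\{a\sum_jv_j(Z_{t_j}-Z_{t_{j-1}})\Big\}\Big|\mathcal G_{t_0}\Big)\to\frac12\sum_j(t_j-t_{j-1})v_j^2 .$$
By the Gärtner–Ellis theorem [3, Theorem 2.3.6], an everywhere finite and differentiable limit implies the large deviation principle, with its Legendre transform as rate function. ∎

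Arguing along subsequences, we see that the resulting bounds for a fixed cube are uniform over pasts with $Z_{t_0}$ bounded. Next we estimate the probabilities of intervals of length of order $a/x=o(\sqrt a)$.

**Lemma 3.3.** *Fix $K$ and $t=1-s<1$. For large $n$, all $|\lambda-x|\le K\sqrt a$ and all intervals $I$ of length $a/x$,*
$$\mathbb P_\lambda(X_n\in I\,|\,\mathcal G_t)\le\frac{ca}x,\qquad \mathbb P_\lambda\Big(|X_n-X_{\tau(t)}-\lambda s|<\frac{5H(s)a}x\,\Big|\,\mathcal G_t\Big)\ge\frac1x .$$

*Proof.* We use the following case of [5, Theorem 3.1]. If a martingale $M$ starting from $0$ has differences bounded by $\epsilon\le1/2$, and $|\langle M\rangle_n-1|\le d^2\le1/4$, then
$$\sup_u|\mathbb P(M_n\le u)-\Phi(u)|\le c(\epsilon|\log\epsilon|+d).$$

Under $\mathbb P_\lambda(\cdot|\mathcal G_t)$, the variable $Y=\sum_{i>\tau(t)}(\xi_i-\psi_i'(\lambda))$ is a sum of martingale differences, with quadratic characteristic $\Psi''_{t,1}(\lambda)=s+O(a/x^2)$. Truncate these differences at $12\log n/(c_0\sqrt n)$ and recentre them. By (11), this changes the quadratic characteristic by $O(1/n)$, and changes $Y$ by $O(1/n)$ outside an event of probability $O(1/n)$. Consequently
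$$\sup_u\big|\mathbb P_\lambda(Y\le u|\mathcal G_t)-\Phi(u/\sqrt s)\big|\le c\Big(\frac{\log^2n}{\sqrt n}+\frac{\sqrt a}x\Big)\le c\frac{\sqrt a}x .$$
By (8) and (9), $|X_n-X_{\tau(t)}-\lambda s-Y|\le4H(s)a/x$ for large $n$. This gives the first bound. The second probability is at least
$$\mathbb P_\lambda(|Y|<H(s)a/x\,|\,\mathcal G_t)\ge c^{-1}\min\{1,a/x\}-c\sqrt a/x,$$
which exceeds $1/x$ for large $n$. ∎

Define
$$k_y=x\,e^{-x(X_n-x_y)}\mathbf 1_{\{X_n>x_y\}},\qquad g_n(y)=\theta_n(y)-y^2/2 .$$
The definition of $\mathbb P_x$, Lemma 3.1 and the estimate $1-\Phi(x_y)=x^{-1}e^{-x_y^2/2+O(1)}$ give, locally uniformly in $y$,
$$g_n(y)=\frac1a\log\mathbb E_x\big(e^{a\Gamma_1}k_y\big)+o(1). \tag{12}$$
The next lemma shows that the weight $k_y$ has the effect of pinning $Z_1$ at $y$.

**Lemma 3.4.** *Fix $K$ and $t<1$. For large $n$ and all $y$, we have $\mathbb E_x(k_y|\mathcal G_t)\le ca$. Uniformly for $|y|\le K$ and $|Z_t|\le K$,*
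$$\mathbb E_x(k_y|\mathcal G_t)=\exp\Big\{-a\,\frac{(y-Z_t)^2}{2(1-t)}+o(a)\Big\}.$$

*Proof.* Put $s=1-t$. For $\lambda=x+v\sqrt a$ with $v$ bounded, let
$$T(\lambda)=\mathbb E_\lambda\big(xe^{-\lambda(X_n-x_y)}\mathbf 1_{\{X_n>x_y\}}\,\big|\,\mathcal G_t\big).$$
Cutting $(x_y,\infty)$ into intervals of length $a/x$ and applying Lemma 3.3, we get $T(\lambda)\le ca$. The case $\lambda=x$ is the first claim. By (10),
$$\mathbb E_x(k_y|\mathcal G_t)=\exp\big\{-a\big[v(y-Z_t)-sv^2/2+o(1)\big]\big\}\,T(\lambda).$$
Choose $\lambda$ so that $X_{\tau(t)}+\lambda s=x_y+5H(s)a/x$. Then $v=(y-Z_t)/s+o(1)$, and the second bound of Lemma 3.3 gives $T(\lambda)\ge e^{-11H(s)a}$. This proves the upper estimate, and the lower estimate up to the factor $e^{-11H(s)a}$.

To remove this factor, we may assume that $Z_t\to z_0$ and $y\to y_0$. Take $0<s'<s$ and $z'=y_0-(y_0-z_0)s'/s$. Apply the bound just proved at time $1-s'$ on the event $\{|Z_{1-s'}-z'|<\varepsilon\}$, and estimate the probability of this event by Lemma 3.2. Letting $\varepsilon\to0$, we obtain
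$$\liminf\frac1a\log\mathbb E_x(k_y|\mathcal G_t)\ge-\frac{(z'-z_0)^2}{2(s-s')}-\frac{(y_0-z')^2}{2s'}-11H(s').$$
The first two terms on the right add up to $-(y_0-z_0)^2/(2s)$. Now let $s'\to0$. ∎

The last lemma restates (5) and (6) in terms of paths. A *path to $y$* is an absolutely continuous $\gamma:[0,1]\to\mathbb R$ with $\gamma(0)=0$, $\gamma(1)=y$ and $\dot\gamma\in L^2$. Put
$$J_\gamma(t,t')=\frac12\int_t^{t'}\dot\gamma^2,\qquad D_\gamma(t,z)=\frac{(z-\gamma(t))^2}{2(1-t)} .$$

**Lemma 3.5.** *Let $g(z)=\theta(z)-z^2/2$ and fix $y$. Some $\alpha\in L^2$ satisfies (5) and (6) if and only if some path $\gamma$ to $y$ satisfies*
$$g(y)+J_\gamma(0,1)\le H(1), \tag{13}$$
$$g(y)+J_\gamma(t,1)\le g(z)+2H(1-t)+D_\gamma(t,z)\qquad(z\in\mathbb R,\ 0\le t<1). \tag{14}$$

*Proof.* Relate $\alpha$ and $\gamma$ by $\gamma(0)=0$ and $\alpha(1-t)=\dot\gamma(t)-(y-\gamma(t))/(1-t)$. Differentiation in $t$ shows that
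$$J_\gamma(0,t)+D_\gamma(t,z)-\frac{z^2}2=\frac12\int_{1-t}^1\Big(\alpha(r)-\frac{z-y}r\Big)^2dr .$$
Take $z=y$ and let $t\to1$. If $\alpha\in L^2$, the identity shows that $\gamma$ is a path to $y$. If $\gamma$ is a path to $y$, then $D_\gamma(t,y)\le J_\gamma(t,1)\to0$, so $\frac12\|\alpha\|_2^2=J_\gamma(0,1)-y^2/2$. Thus (13) is (5). Adding $J_\gamma(0,t)$ to both sides turns (14) into (6), with $s=1-t$ and $h=z-y$. ∎

Both parts of Theorem 2.1 rest on one estimate. Let $t_j=j/m$, and let $\gamma$ be a polygonal path with vertices at these times. For $0<\varepsilon\le1$ put
$$E_j=\{|Z_{t_i}-\gamma(t_i)|<\varepsilon\text{ for }1\le i\le j\},\qquad E_0=\Omega .$$
By Lemmas 3.2 and 3.4, for $0\le i\le j<m$ we have, on $E_i$,
$$\frac1a\log\mathbb E_x(k_z\mathbf 1_{E_j}|\mathcal G_{t_i})=-J_\gamma(t_i,t_j)-D_\gamma(t_j,z)+O(\varepsilon)+o(1). \tag{15}$$
The constant in $O(\varepsilon)$ depends only on $m$ and on bounds for $|z|$ and $\sup|\gamma|$.

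*Proof of Theorem 2.1(i).* Let $|y|\le K$. By (8), (12) and Lemma 3.4 with $t=0$,
$$|\theta_n(y)|\le H(1)+o(1).$$
Put $K'=K+2\sqrt{H(1)}+1$ and fix $t<1$. By Lemmas 3.2 and 3.4, the event $\{|Z_t|>K'\}$ contributes at most $\exp\{a(H(1)-K'^2/2+o(1))\}$ to the expectation in (12). This is negligible, since that expectation is at least $\exp\{-a(H(1)+K^2/2+o(1))\}$.

By (8) and Lemma 3.4, $g_n(y)$ is therefore within $H(1-t)+o(1)$ of
$$\frac1a\log\mathbb E_x\Big(\exp\Big\{a\Gamma_t-a\frac{(y-Z_t)^2}{2(1-t)}\Big\}\mathbf 1_{\{|Z_t|\le K'\}}\Big).$$
This function of $y$ is Lipschitz on $[-K,K]$ with constant $(K+K')/(1-t)$. Since $H(1-t)\to0$ as $t\to1$, the sequence $(g_n)$ is asymptotically equicontinuous. The Arzelà–Ascoli argument gives the convergent subsequences.

Suppose now that $g_n\to g$ locally uniformly along a subsequence. Fix $y$, $m$ and $\varepsilon$. Cover $[-K',K']^{m-1}$ by finitely many open cubes of half-side $\varepsilon$ centred in it. Along a further subsequence, one cube carries a fixed fraction of the expectation in (12). Its centre defines a polygonal path $\gamma$ to $y$ with
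$$\frac1a\log\mathbb E_x\big(e^{a\Gamma_1}k_y\mathbf 1_{E_{m-1}}\big)\to g(y).$$
For $0\le j<m$, put $F_j=a^{-1}\log\mathbb E_x(e^{a\Gamma_{t_j}}\mathbf 1_{E_j})$, so that $F_0=0$. Condition on $\mathcal G_{t_j}$ and use (8), (12) and (15). For every $z$ we get
$$g(y)\le F_j+H(1-t_j)-J_\gamma(t_j,1)+O(\varepsilon)+o(1),$$
$$g(z)\ge F_j-H(1-t_j)-D_\gamma(t_j,z)-O(\varepsilon)-o(1).$$
Up to $O(\varepsilon)$, the first line with $j=0$ is (13), and the difference of the two lines is (14) at $t=t_j$.

The vertices of $\gamma$ are bounded and do not depend on $z$. Letting $\varepsilon\to0$ along a subsequence, we obtain a polygon $\gamma^m$ to $y$ that satisfies (13), and (14) at the times $t_j$.

Finally let $m\to\infty$ through powers of $2$. By (13), a subsequence of $(\gamma^m)$ converges uniformly, with derivatives converging weakly in $L^2$. By lower semicontinuity of $J$, the limit satisfies (13), and (14) at dyadic times. By continuity it satisfies (14) at all times. Lemma 3.5 completes the proof. ∎

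*Proof of Theorem 2.2.* Let $h\ne0$. Inequality (6) can be written
$$\theta(y)-\theta(y+h)\le\int_0^s\Big(2q-\frac{\alpha^2}2\Big)dr+\int_s^1\Big(\frac{h^2}{2r^2}-\frac{\alpha h}r\Big)dr .$$
The function $M(r)=\min\{1,|h|/(2r\sqrt{q(r)})\}$ is continuous, nonincreasing and equal to $1$ near $0$. So there is a probability measure $\nu$ on $(0,1]$ with $\nu([r,1])=M(r)$. Integrate the inequality against $\nu(ds)$, and then maximize the integrand over the value of $\alpha(r)$:
$$\begin{aligned}\theta(y)-\theta(y+h)&\le\int_0^1\Big[M\Big(2q-\frac{\alpha^2}2\Big)+(1-M)\Big(\frac{h^2}{2r^2}-\frac{\alpha h}r\Big)\Big]dr\\&\le\int_0^1\Big[2qM+\frac{h^2}{2r^2}\Big(\frac1M-1\Big)\Big]dr=\omega(h).\end{aligned}$$
Exchanging $y$ and $y+h$ proves the first claim.

Next put $\alpha_y(r)=(2\sqrt{q(r)}-|y|/r)_+$, so that $\theta^*(y)+\frac12\|\alpha_y\|_2^2=H(1)$. For $y\ge0$ take $\alpha=\alpha_y$. Then (5) is an equality. With $z=y+h$ we have $\alpha_y-h/r\ge2\sqrt q-|z|/r$, hence $(\alpha_y-h/r)^2\ge\alpha_z^2$. Also $2H(s)\ge\frac12\int_0^s\alpha_z^2$. The right side of (6) is thus at least $\theta^*(z)+\frac12\|\alpha_z\|_2^2=H(1)$, as required. For $y<0$ take $\alpha=-\alpha_y$. ∎

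*Proof of Theorem 2.1(ii).* **Step 1: the increments.** Let $p=1/(1-c_0b)$ and $s_i=(1-i/n)^p$. Put $v_i=n(s_{i-1}-s_i)$, and let $q_i$ be the mean of $q$ over $[s_i,s_{i-1}]$. Then
$$v_i\le p\,s_{i-1}^{c_0b},\qquad q_i\le H(s_{i-1})/s_{i-1}\le\kappa+b+b\log(1/s_{i-1}).$$
Let $\zeta_1,\dots,\zeta_n$ be independent and centred, with $\zeta_i$ carried by the two roots of $u^2=q_iu+v_i$. Then $\mathbb E\zeta_i^2=v_i$ and $\mathbb E\zeta_i^3=q_iv_i$. The negative root has modulus at most $\sqrt p$. The positive root $u$ is at most $q_i+\sqrt p$ and has probability $v_i/(v_i+u^2)$. Distinguishing $u<1$ from $u\ge1$, we find
$$\mathbb Ee^{c_0|\zeta_i|}\le e^{c_0\sqrt p}(1+v_ie^{c_0q_i})\le e^{c_0\sqrt p}\big(1+pe^{c_0(\kappa+b)}\big)=:c_1 .$$
Take $\xi_i=\pm\zeta_i/\sqrt n$ with predictable signs. Then $\sigma_i^2=s_{i-1}-s_i$ and $\sqrt n\mu_i=\pm(H(s_{i-1})-H(s_i))$. Hence (A1)–(A3) hold with $\delta_n=0$. They also hold for a random mixture of sign rules, if the choice of rule is included in $\mathcal F_1$. When $b=0$ we have $p=1$, which gives the last assertion of the theorem.

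**Step 2: one rule for each target.** Fix $K,\rho>0$ and put $g(y)=\theta(y)-y^2/2$. Choose $h>0$ with $\omega(h)\le\rho$, and an $h$-net $y_1,\dots,y_N$ of $[-K,K]$. Let $\gamma_l$ be a path to $y_l$ given by Lemma 3.5, and put
$$d_l=H(1)-J_{\gamma_l}(0,1)-g(y_l)\ge0 .$$
Choose $m$ so large that $2H(1/m)\le\rho$, and that polygonal interpolation at the times $t_j=j/m$ lowers each $J_{\gamma_l}(0,1)$ by at most $\rho$. Interpolation does not raise the energy of any subinterval of the grid, so it also lowers each $J_{\gamma_l}(0,t_j)$ by at most $\rho$.

Define the events $E_j$ from the interpolation of $\gamma_l$. Take $\varepsilon$ so small that the term $O(\varepsilon)$ in (15) is at most $\rho$ in modulus, for all $l$ and all $|z|\le K$. *Rule $l$* uses the sign $+$ until the first time $\tau(t_j)$, $j<m$, at which $E_j$ fails. It uses the sign $-$ afterwards. Let $g_n^{(l)}$ be the resulting function $g_n$.

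On $E_{m-1}$ we have $\Gamma_1=H(1)$. So (12) and (15) give
$$\liminf_n g_n^{(l)}(y_l)\ge H(1)-J_{\gamma_l}(0,1)-\rho=g(y_l)+d_l-\rho. \tag{16}$$
If $j<m$ is the last index for which $E_j$ holds, then by concavity of $H$,
$$\Gamma_1=H(1)-2H(1-t_{j+1})+o(1)\le H(1)-2H(1-t_j)+\rho+o(1).$$
Summing over $j$ and using (12), (15) and (14), we get for $|z|\le K$
$$\begin{aligned}\limsup_n g_n^{(l)}(z)&\le\max_{j<m}\big[H(1)-2H(1-t_j)-J_{\gamma_l}(0,t_j)-D_{\gamma_l}(t_j,z)\big]+3\rho\\&\le g(z)+d_l+3\rho.\end{aligned} \tag{17}$$

**Step 3: mixing the rules.** Use rule $l$ with probability $e^{-ad_l}/(2N)$. With the remaining probability use the sign $-$ throughout. For this last rule alone, (12) and Lemma 3.4 give $\theta_n\to-H(1)\le\theta$.

Tail probabilities are linear under mixing. By (16) and (17), every limit point $\tilde\theta$ for the mixture therefore satisfies $\tilde\theta\le\theta+3\rho$ on $[-K,K]$, and $\tilde\theta(y_l)\ge\theta(y_l)-\rho$ for all $l$. By part (i) and Theorem 2.2, both $\theta$ and $\tilde\theta$ have modulus $\omega$. Hence
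$$\limsup_n\ \sup_{|y|\le K}|\theta_n(y)-\theta(y)|\le3\rho .$$
Since $c_1$ does not depend on $K$ or $\rho$, a diagonal choice with $K\to\infty$ and $\rho\to0$ finishes the proof. ∎

*Proof of Corollary 2.3.* Let $b>1/c_0$. For all $u,L\ge0$ we have $u^3\le Lu^2+ce^{-L/b}e^{c_0u}$. Take $u=\sqrt n|\xi_i|$ and write $s=\langle X\rangle_n-\langle X\rangle_k$. By (A1), almost surely for all $L\ge0$,
$$\sqrt n\sum_{i>k}|\mu_i|\le Ls+ce^{-L/b}.$$
Choose $L=b\log_+(1/s)$, or let $L\to\infty$ if $s=0$. Since $H(s)\ge sq(s)$, condition (A3) holds with $q(s)=\kappa+b\log(1/s)$ for large $\kappa$. This $q$ meets our requirements as soon as $\kappa\ge b/2$. So Theorems 2.1(i) and 2.2 apply.

For such $q$ and small $h>0$, let $r_h$ solve $2r\sqrt{q(r)}=h$. Then $\log(1/r_h)\sim\log(1/h)$, and
$$\omega(h)=2H(r_h)+2h\int_{r_h}^1\frac{\sqrt{q(r)}}r\,dr-\frac{h^2}2\Big(\frac1{r_h}-1\Big)\sim\frac43\sqrt b\,h\log^{3/2}\frac1h,$$
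because the first and third terms are $O(h\log^{1/2}(1/h))$. Letting $b\downarrow1/c_0$ proves the bound.

For sharpness, take $0<b<1/c_0$ and $\kappa=b$, realize $\theta^*$ by Theorem 2.1(ii), and let $b\uparrow1/c_0$. ∎

*Proof of Theorem 2.4.* By Theorem 2.1(i) we may assume that $\theta_n\to\theta\in\mathcal P_q$ locally uniformly. For $\lambda=x+v\sqrt a\ge0$ put
$$L_n(v)=\frac1a\log\big(e^{x^2/2}\,\mathbb Ee^{\lambda(X_n-x)}\big).$$
For fixed $v$, Lemma 3.1 gives $L_n(v)=a^{-1}\log\mathbb E_xe^{a(\Gamma_1+vZ_1)}+o(1)$. By (8) and (10),
$$|L_n(v)-v^2/2|\le H(1)+o(1). \tag{18}$$
On the other hand,
$$e^{aL_n(v)}=\sqrt a\int_{\mathbb R}\lambda\,e^{x^2/2+\lambda y\sqrt a}\,\mathbb P(X_n>x_y)\,dy .$$
The integrand equals $\exp\{a(\theta(y)-y^2/2+vy+o(1))\}$, locally uniformly in $y$. The range $\pm y>K$ contributes at most $(1+o(1))e^{-aK}e^{aL_n(v\pm1)}$, which by (18) is negligible for large $K$. Laplace's method now gives
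$$L_n(v)\to L(v):=\max_y\big(\theta(y)-y^2/2+vy\big).$$
The functions $L_n$ are convex, and $L(v)\to\infty$ as $|v|\to\infty$. Hence $\inf L_n\to\min L$. Since $x\sqrt{2\pi}\,\mathbb P(X_n>x)=e^{-x^2/2+a\theta(0)+o(a)}$, we conclude that
$$\Delta_n\to\min_v\max_y\big(\theta(y)-\theta(0)-y^2/2+vy\big).$$
Taking $y=0$ shows that this limit is nonnegative. Taking $v=0$ and using Theorem 2.2 bounds it by $\max_h(\omega(h)-h^2/2)$. If $\theta=\theta^*$, then $L$ is even and convex, so its minimum is at $v=0$ and the bound is attained.

Finally let $q\equiv\kappa$. By (7), the maximum is reached at $|h|=2\sqrt\kappa/e$ and equals $4\kappa/e$. Multiplying by $a=x^3/(6\sqrt n)$ gives the constant $2\kappa/(3e)$. ∎
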